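# A short proof of the spectral error bounds for Nyström approximations of kernel matrices

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The mean Nyström residual is dominated by a multiple of the diagonal of the kernel matrix.
- This gives the main eigenvalue bound of Chang, Bai, Huang and Hwang in two lines.
- Both of their theorems follow in full, with faster rates and a weaker moment condition.

*AMS subject classifications:* 60F99, 62H30, 15A42, 65F55

*Keywords:* Nyström approximation; kernel Gram matrix; Loewner order; eigenvalue and eigenvector error

**Abstract.** Chang, Bai, Huang and Hwang (2013) bounded the eigenvalue and eigenvector errors incurred when an $n\times n$ kernel matrix is replaced by its Nyström approximation from $m$ random columns. We give a short, self-contained proof. The residual vanishes on the sampled rows and columns, so these can be reweighted at will. Weights with sum zero reduce the main estimate to the covariance of sampling without replacement. Under a second moment condition on the diagonal of the kernel, the squared eigenvalue errors sum to $O_p(\rho)$, where $\rho\asymp 1/m-1/n$. Each fixed eigenvalue has error $O_p(\rho)$, and each fixed eigenvector has error $O_p(\rho^{3/4})$.

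## 1. Introduction

The Nyström method [4,14] makes large kernel computations affordable by rebuilding a Gram matrix from a few of its columns. For methods such as kernel PCA, one needs to know how far this moves the eigenvalues and eigenvectors. Chang, Bai, Huang and Hwang [2] answered this question for i.i.d. data and possibly unbounded kernels. Their proof truncates the kernel twice, estimates high moments combinatorially, and controls the inverse of the sampled block through entrywise bounds. We show that these steps can all be avoided.

Let $X,X_1,X_2,\ldots$ be i.i.d., and consider a kernel

$$K(x,y)=\sum_{k=1}^\infty\lambda_k\eta_k(x)\eta_k(y),\qquad E\,\eta_j(X)\eta_k(X)=\delta_{jk},\qquad \lambda_1>\lambda_2>\cdots>0. \tag{1}$$

For $1\le m<n$, let $S$ be a uniformly random $m$-element subset of $\{1,\ldots,n\}$, independent of the data. The scaled kernel matrix and its Nyström approximation are

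$$M=\frac1n\big[K(X_i,X_j)\big]_{i,j=1}^n,\qquad \widehat M=M_{:,S}\,(M_{S,S})^{+}\,M_{S,:}, \tag{2}$$

where $+$ denotes the Moore–Penrose inverse. In [2] the data are relabeled so that $S=\{1,\ldots,m\}$. This does not change the distribution of any error considered here.

Write $(\lambda_{nk},u_{nk})$ and $(\widehat\lambda_{nk},\widehat u_{nk})$ for the eigenpairs of $M$ and $\widehat M$, with decreasing eigenvalues and orthonormal eigenvectors. Put

$$v_k=n^{-1/2}\big(\eta_k(X_1),\ldots,\eta_k(X_n)\big)^T.$$

As in [2], signs are fixed by $v_k^Tu_{nk}\ge0$ and $v_k^T\widehat u_{nk}\ge0$. There are two comparisons to make:

(i) $(\lambda_{nk},u_{nk})$ with $(\lambda_k,v_k)$, which is the auxiliary Theorem 1 of [2];

(ii) $(\widehat\lambda_{nk},\widehat u_{nk})$ with $(\lambda_{nk},u_{nk})$, which is its main result, Theorem 2.

We know of no other published proof of the latter theorem as stated, but several works come close. Bounds on norms of $M-\widehat M$ appear in [4,6,11]. For bounded kernels, Jin et al. [9] control the spectral norm by the Hilbert–Schmidt distance between the empirical operators of the sample and of the subsample. Their bound already shows an error of order $1/m$ on the leading eigenspaces. Hutchings and Gauthier [7,8], building on [5], bound the Frobenius error by distances of the same kind, whose squares have the form $\sum_{i,j}d_id_jM_{ij}^2$. This is the work closest to ours. Our weights $d_i$ are the coefficients of the difference of the two empirical operators, and the error measures $\operatorname{tr}M(M-\widehat M)$ and $\operatorname{tr}M^2-\operatorname{tr}\widehat M^2$ also come from that line of work. For nonnegative definite matrices with bounded entries, Bhattacharjee, Musco and Rutkowski [1] obtain eigenvector residuals of order $1/m$ up to logarithms. In that case their exponent is better than ours.

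The shortest proof of (ii) that we can assemble from this literature has four steps:

- (a) Pass to the reproducing kernel Hilbert space and bound the Frobenius error by a Hilbert–Schmidt distance.
- (b) Estimate that distance as a sum of operator-valued random variables.
- (c) Apply the Hoffman–Wielandt theorem.
- (d) Obtain an eigenvalue gap from (i) and apply the Davis–Kahan theorem.

This route gives the rate $m^{-1/2}$ for a fixed eigenpair. Our simplification replaces (a)–(c) by an elementary inequality for finite matrices (Lemma 2) and the scalar inequality $(a-b)^2\le a^2-b^2$ for $0\le b\le a$. The same computation gives the faster rates $m^{-1}$ and $m^{-3/4}$. We keep step (d) and prove what it requires, without claiming novelty there. The proof of (i) is the usual covariance operator argument (see [13], and [10] for earlier results), and Lemma 1 is the one-vector case of [3].

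Section 2 states the results and deduces the theorems of [2]. Section 3 contains the proofs, and Section 4 gives two examples.

## 2. Main results

**General assumptions.** The expansion (1) holds pointwise, which is how it is used in [2], and

$$\kappa:=E\,K^2(X,X)<\infty.$$

The assumptions of [2] include $E\,K^{2+\tau}(X,X)<\infty$ for some $\tau>0$, so they imply ours. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

**Theorem 1.** *For every $n$,*

$$E\max_{k\le n}(\lambda_{nk}-\lambda_k)^2\le\kappa/n. \tag{3}$$

*For each fixed $k$, as $n\to\infty$,*

$$\|u_{nk}-v_k\|=O_p(n^{-1/2}). \tag{4}$$

**Remark 1 (Theorem 1 of [2] follows).** The parameters in [2] satisfy $0<\alpha<\nu<\frac{\tau}{4+2\tau}-\alpha$, so $\nu<1/2$. Let $s=n^\alpha$ and

$$\epsilon_{n,s}=\frac1n\Big(\sum_{k>s}\lambda_k\Big)^2+\sum_{k>s}\lambda_k^2.$$

That theorem asserts that $\sum_{k\le s}(\lambda_{nk}-\lambda_k)^2$, and hence each fixed term, is $O_p(\epsilon_{n,s}+sn^{-\nu})$. It also asserts that $\|u_{nk}-v_k\|^2=O_p(\epsilon_{n,s}+sn^{-2\nu})$. Theorem 1 gives the smaller bounds $O_p(s/n)$ and $O_p(1/n)$.

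**Theorem 2.** *Let*

$$\rho=\frac{n-m}{m(n-1)}\le\frac1m.$$

*For all $1\le m<n$,*

$$E\sum_{k=1}^n(\lambda_{nk}-\widehat\lambda_{nk})^2\le2\kappa\rho. \tag{5}$$

*For each fixed $k$, as $m\to\infty$ with $n>m$ arbitrary,*

$$\lambda_{nk}-\widehat\lambda_{nk}=O_p(\rho), \tag{6}$$

$$\|\widehat u_{nk}-u_{nk}\|=O_p(\rho^{3/4}). \tag{7}$$

**Remark 2 (Theorem 2 of [2] follows).** With $\alpha,\nu$ as above and $s_m=m^\alpha$, let $l_m$ be any integer sequence for which

$$b_m:=\Big(\sum_{r=1}^{l_m}\frac1{\lambda_r}\Big)^2\big(\epsilon_{m,s_m}+s_mm^{-\nu}\big)+\sum_{k>l_m}\lambda_k\longrightarrow0,$$

and put

$$\tilde\epsilon_{m,n}=\Big(\frac{n-m}{n}\Big)^2b_m+\frac{n-m}{n^2}.$$

That theorem asserts that the sum in (5) is $O_p(\tilde\epsilon_{m,n})$, and that the errors in (6) and (7) are $O_p(\tilde\epsilon_{m,n}^{1/2})$.

Since $b_m\to0$, we have $l_m\ge1$ for large $m$, and then $b_m\ge\lambda_1^{-2}m^{\alpha-\nu}\ge\lambda_1^{-2}/m$. Consequently

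$$\rho=\frac n{n-1}\left[\Big(\frac{n-m}n\Big)^2\frac1m+\frac{n-m}{n^2}\right]\le2\max(1,\lambda_1^2)\,\tilde\epsilon_{m,n}.$$

As $\rho\le\rho^{3/4}\le\rho^{1/2}$, all three assertions follow. This covers every admissible choice of parameters and every relative growth of $m$ and $n$, including $m/n\to1$.

## 3. Technical lemmas

There are two lemmas. Lemma 1 compares an approximate eigenvector with an exact one and serves both theorems. Lemma 2 carries the analysis of the Nyström method.

We write $A\preceq B$ when $B-A$ is nonnegative definite. In that case $\operatorname{tr}(CA)\le\operatorname{tr}(CB)$ for every matrix $C\succeq0$. Beyond elementary linear algebra and Markov's inequality, we use only Weyl's two consequences of the min–max principle. For nonnegative definite matrices or compact operators $A,B$, with eigenvalues in decreasing order,

$$A\preceq B\ \Longrightarrow\ \lambda_k(A)\le\lambda_k(B),\qquad\text{and always}\quad|\lambda_k(A)-\lambda_k(B)|\le\|A-B\|. \tag{8}$$

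**Lemma 1.** *Let $A$ be a symmetric matrix with eigenvalues $a_j$ and orthonormal eigenvectors $w_j$. Suppose that $|a_j-\mu|\ge\gamma>0$ for all $j\ne k$. If $v$ is a unit vector and $\sigma=\pm1$ satisfies $\sigma w_k^Tv\ge0$, then*

$$\|\sigma w_k-v\|\le\sqrt2\,\|(A-\mu I)v\|/\gamma.$$

**Proof.** Put $t=\sigma w_k^Tv\in[0,1]$. Then

$$\|(A-\mu I)v\|^2=\sum_j(a_j-\mu)^2(w_j^Tv)^2\ge\gamma^2(1-t^2)\ge\gamma^2(1-t)=\tfrac12\gamma^2\|\sigma w_k-v\|^2.\qquad\square$$

In both applications $k$ is fixed and $\gamma=\frac12\min_{j\ne k}|\lambda_j-\lambda_k|$, which is positive by (1).

**Proof of Theorem 1.** Let $\Phi:\mathbb R^n\to\ell^2$ be the matrix whose $k$th row is $\sqrt{\lambda_k}\,v_k^T$. By (1), its columns are square summable and $\Phi^T\Phi=M$. Put $\Delta=\Phi\Phi^T-\operatorname{diag}(\lambda_1,\lambda_2,\ldots)$. The entry $\Delta_{jk}$ is the centered average of $n$ independent copies of $\sqrt{\lambda_j\lambda_k}\,\eta_j(X)\eta_k(X)$. Hence

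$$E\|\Delta\|^2\le\sum_{j,k}E\Delta_{jk}^2\le\frac1n\sum_{j,k}\lambda_j\lambda_k\,E\,\eta_j^2(X)\eta_k^2(X)=\frac\kappa n.$$

The nonzero eigenvalues of $\Phi\Phi^T$ and $\Phi^T\Phi$ agree, with multiplicities, so (8) gives (3).

Let $e_k$ be the $k$th coordinate vector of $\ell^2$. From $\sqrt{\lambda_k}\,v_k=\Phi^Te_k$ we get

$$\sqrt{\lambda_k}\,(M-\lambda_kI)v_k=\Phi^T\Delta e_k,\qquad\lambda_k(\|v_k\|^2-1)=\Delta_{kk}.$$

Since $\|\Phi\|^2=\lambda_{n1}=O_p(1)$, both $\|(M-\lambda_kI)v_k\|$ and $\|v_k\|-1$ are $O_p(n^{-1/2})$. By (3), with probability tending to one, $|\lambda_{nj}-\lambda_k|\ge\gamma$ for all $j\neq k$. Lemma 1 with $A=M$, $\mu=\lambda_k$, $v=v_k/\|v_k\|$ and $\sigma=1$ now gives (4). $\square$

The next lemma concerns a fixed matrix, so the only randomness is in $S$. We write $\operatorname{diag}(A)$ for the diagonal part of $A$.

**Lemma 2.** *Let $A\succeq0$ be an $n\times n$ matrix, and let $R=A-A_{:,S}(A_{S,S})^+A_{S,:}$. Then*

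$$0\preceq R\preceq A\qquad\text{and}\qquad E\,R\preceq n\rho\,\operatorname{diag}(A).$$

**Proof.** Write $A=B^TB$, and let $B_S$ consist of the columns of $B$ indexed by $S$. The orthogonal projection onto their span is $P=B_S(B_S^TB_S)^+B_S^T$, so $R=B^T(I-P)B$. Thus $0\preceq R\preceq A$, and the rows and columns of $R$ indexed by $S$ vanish.

Let $D$ be diagonal, with entries $d_i=1$ for $i\notin S$ and $d_i=1-n/m$ for $i\in S$. Multiplication by $D$ rescales only the vanishing rows and columns of $R$, so

$$R=DRD\preceq DAD. \tag{9}$$

Direct calculation gives $E\,d_i^2=(n-m)/m=(n-1)\rho$. Since $\sum_jd_j=0$, symmetry gives $E\,d_id_j=-\rho$ for $i\ne j$. Therefore

$$E\,R\preceq E(DAD)=n\rho\operatorname{diag}(A)-\rho A\preceq n\rho\operatorname{diag}(A).\qquad\square$$

The projection formula for $R$ is standard; see [6]. For invertible $A$, the bound on $E\,R$ can also be deduced from an inequality of Qu, Richtárik, Takáč and Fercoq [12, Lemma 2] on the expected inverse of a random principal submatrix. The argument through (9) requires no estimate of an inverse.

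**Proof of Theorem 2.** Put $R=M-\widehat M$ and $T=\operatorname{tr}(MR)\ge0$. Lemma 2, applied conditionally on the data, gives

$$E\,T\le n\rho\sum_{i=1}^nE\,M_{ii}^2=\kappa\rho. \tag{10}$$

It also gives $0\preceq\widehat M\preceq M$, so $0\le\widehat\lambda_{nk}\le\lambda_{nk}$ by (8). Hence

$$\sum_k(\lambda_{nk}-\widehat\lambda_{nk})^2\le\sum_k(\lambda_{nk}^2-\widehat\lambda_{nk}^2)=\operatorname{tr}M^2-\operatorname{tr}(M-R)^2=2T-\operatorname{tr}R^2\le2T. \tag{11}$$

This proves (5).

Now fix $k$. We have $T=O_p(\rho)$ by (10), and $\lambda_{nk}\to\lambda_k>0$ in probability by (3). The second sum in (11) has nonnegative terms, so

$$0\le\lambda_{nk}(\lambda_{nk}-\widehat\lambda_{nk})\le\lambda_{nk}^2-\widehat\lambda_{nk}^2\le2T.$$

This proves (6).

Finally, let $u=u_{nk}$. From $R\preceq M$ we get $\|R\|^2\le\operatorname{tr}R^2\le T$. From $\lambda_{nk}uu^T\preceq M$ we get $\lambda_{nk}\,u^TRu\le T$. Thus

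$$\|(\widehat M-\lambda_{nk}I)u\|^2=\|Ru\|^2\le\|R\|\,u^TRu\le T^{3/2}/\lambda_{nk}=O_p(\rho^{3/2}).$$

By (3) and (5), with probability tending to one, $|\widehat\lambda_{nj}-\lambda_{nk}|\ge\gamma$ for all $j\ne k$. Lemma 1 gives $\|\sigma\widehat u_{nk}-u_{nk}\|=O_p(\rho^{3/4})$ for a random sign $\sigma$. Together with (4), this shows that $\sigma\,v_k^T\widehat u_{nk}\to1$ in probability. The convention $v_k^T\widehat u_{nk}\ge0$ then forces $\sigma=1$ with probability tending to one, which proves (7). $\square$

## 4. Examples

**Example 1.** For the Brownian kernel $K(x,y)=\min(x,y)$ with $X$ uniform on $[0,1]$, we have $\kappa=1/3$. The expected sum of squared eigenvalue errors is therefore at most $2/(3m)$ for all $n>m$. The rate computed for this sum in [2, Example 1] is slightly slower than $m^{-3/70}$. The experiments reported there for the leading eigenpair converge faster still than (6) and (7), whose rates make no use of eigenvalue decay.

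**Example 2.** The power of $m$ in (5) cannot be improved, even for bounded continuous kernels. Let $X$ be uniform on $[0,1]$, let $\beta>1$, and take

$$K(x,y)=2\sum_{k\ge1}k^{-\beta}\sin(k\pi x)\sin(k\pi y).$$

Suppose that $m\to\infty$ and $n/m^{2\beta}\to\infty$. By (3), $\lambda_{n,2m}=(1+o_p(1))(2m)^{-\beta}$. Since $\widehat M$ has rank at most $m$,

$$\sum_k(\lambda_{nk}-\widehat\lambda_{nk})^2\ge m\,\lambda_{n,2m}^2=(1+o_p(1))\,4^{-\beta}m^{1-2\beta}.$$

Given $c>1$, any $\beta$ with $1<2\beta-1<c$ yields a kernel for which this sum is not $O_p(m^{-c})$. We do not claim that (6) or (7) is optimal.

## Notation

- $M$, $\widehat M$, $R$: the scaled kernel matrix, its Nyström approximation, and their difference.
- $(\lambda_k,\eta_k)$, $(\lambda_{nk},u_{nk})$, $(\widehat\lambda_{nk},\widehat u_{nk})$: the eigenpairs of $K$, $M$ and $\widehat M$.
- $v_k$: the vector of sample values of $\eta_k$, divided by $\sqrt n$.
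- $\kappa=E\,K^2(X,X)$, $\ \rho=(n-m)/(m(n-1))$, $\ T=\operatorname{tr}(MR)$.
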